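# A Short Proof of the Brede–Botta Correctness Theorem for Monadic Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction solves a finite-horizon sequential decision problem (SDP) by optimising a recursively defined value function. In a *monadic* SDP, uncertainty is described by a monad and uncertain rewards are aggregated by a measure. The value function then need not agree with the quantity one wants to optimise, the measure of the total rewards of all trajectories.

Brede and Botta proved that the two agree if transitions are non-empty, the measure is an Eilenberg-Moore algebra, and adding a reward commutes with measuring non-empty structures. Given monotonicity and optimal one-step extensions, backward induction is therefore correct.

We give a shorter proof of their theorem, with no additional assumption. The rewards already collected are carried through the induction as a function on values. One induction and a three-step lemma then replace their induction and its five auxiliary lemmas. No separate fact about trajectories is needed, and two of their three laws on the preservation of non-emptiness go unused.

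## 1 Introduction

Backward induction (Bellman, 1957) builds a solution of a finite-horizon *sequential decision problem (SDP)* one decision at a time, beginning with the last. For stochastic problems, textbooks justify the method by showing that its value function computes the expected total reward (Puterman, 2014, Ch. 4).

Botta, Jansson and Ionescu (2017) generalised the method to *monadic* SDPs, where a monad replaces probability distributions and a *measure* replaces the expected value. We call their setting the *BJI-framework*. They verified backward induction against a recursive value function `val`. Brede and Botta (2021) observed that it should be verified against the *measured total reward* `val'`, and that the two can differ. Their main theorem says that `val` and `val'` agree when transitions are non-empty and the measure fulfils three compatibility conditions, recalled in Sec. 4.

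Their proof is the only one we know in this generality. It pulls each reward out of the measure of *all future trajectories*. To permit this, a case analysis shows that those trajectories start in the expected state, and a second induction shows that they form a non-empty structure. This suggests a question: does the theorem require any such knowledge about trajectories?

We show that it does not:

- We generalise the equation `val' = val` so that collected rewards stay under the measure, accumulated in a function. This function is only ever moved across the measure of *a single transition*, which is non-empty by assumption.
- We prove the generalised equation by one induction. Its instance at the identity function is the theorem of Brede and Botta, under a subset of their assumptions.
- For completeness, we derive the optimality of backward induction, under the framework's assumptions of monotonicity and optimal extensions.

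Accumulating a context in a function argument is a classical technique of program transformation (Wand, 1980; Bird, 1984). Our contribution is the invariant that makes it work for this theorem.

We recall the framework in Sec. 2, the specification in Sec. 3 and the conditions in Sec. 4. All proofs are in Sec. 5. We compare them with earlier work in Sec. 6 and conclude in Sec. 7.

We use Idris-like notation and keep the names that Brede and Botta gave to their assumptions. The proofs are constructive and do not use function extensionality. They have not been machine-checked.

## 2 The BJI-framework

### 2.1 Problem specification components

Uncertainty is modelled by a monad `M` with operations `map`, `pure`, `join` and `>>=`. We need the following laws, for all arguments of suitable types:

```
mapPresEE    :  if f a = g a for all a, then map f m = map g m
mapPresComp  :  map (g ∘ f) m   = map g (map f m)
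pureNatTrans :  map f (pure a)  = pure (f a)
joinNatTrans :  map f (join mm) = join (map (map f) mm)
bindJoinSpec :  m >>= h         = join (map h m)
```

The first law is automatic for sets, but has to be assumed in intensional type theory. We identify `f` with `λa ⇒ f a`. In a theory without this η-rule, `mapPresEE` justifies the identification wherever we use it.

An SDP consists of states `X t` at step `t`, controls `Y t x` in state `x`, a type `Val` of values, and

```
next   : (t : ℕ) → (x : X t) → Y t x → M (X (t+1))
reward : (t : ℕ) → (x : X t) → Y t x → X (t+1) → Val
zero   : Val
(⊕)    : Val → Val → Val
meas   : M Val → Val
```

We assume neither that `⊕` is associative or commutative nor that `zero` is neutral. We write `(v ⊕)` for `λw ⇒ v ⊕ w`. Finally, there is a predicate `NotEmpty` on `M`-structures with

```
nextNotEmpty    :  NotEmpty (next t x y)
mapPresNotEmpty :  if NotEmpty m, then NotEmpty (map f m)
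```

### 2.2 Problem solution components

A *policy* at step `t` is a function `p : (x : X t) → Y t x`. A *policy sequence* of type `PolicySeq t n` lists policies for the `n` steps from `t` onwards. It is either `Nil`, for `n = 0`, or of the form `p :: ps` with `ps` starting at step `t+1`. Its value in a state `x : X t` is

```
val Nil       x = zero
val (p :: ps) x = meas (map (λx' ⇒ reward t x (p x) x' ⊕ val ps x')
                            (next t x (p x)))
```

For optimisation, the framework requires a total preorder `⊑` on `Val` and a function `optExt` that provides a best first policy for a given tail:

```
plusMonSpec :  if a ⊑ b and c ⊑ d, then a ⊕ c ⊑ b ⊕ d
measMonSpec :  if f a ⊑ g a for all a,
               then meas (map f m) ⊑ meas (map g m)
optExtSpec  :  val (p :: ps) x ⊑ val (optExt ps :: ps) x
```

Backward induction is defined by

```
bi t 0     = Nil
bi t (n+1) = optExt qs :: qs     where qs = bi (t+1) n
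```

## 3 Correctness for monadic backward induction

A *trajectory* starting at step `t` is either a single state `Last x`, or a state-control pair followed by a trajectory `τ` starting at step `t+1`, written `(x ** y) ## τ`. Its first state and its total reward are

```
head (Last x)        = x
head ((x ** y) ## τ) = x

sumR (Last x)        = zero
sumR ((x ** y) ## τ) = reward t x y (head τ) ⊕ sumR τ
```

A policy sequence and an initial state generate an `M`-structure of trajectories. Measuring their total rewards gives the *measured total reward*:

```
trj Nil       x = pure (Last x)
trj (p :: ps) x = map ((x ** p x) ##) (next t x (p x) >>= trj ps)

val' ps x = meas (map sumR (trj ps x))
```

Following Brede and Botta (2021), correctness means that for all `ps : PolicySeq t n` and `x : X t`,

```
valMeasTotalReward   :  val' ps x = val ps x
biOptMeasTotalReward :  val' ps x ⊑ val' (bi t n) x
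```

As they point out, the first statement fails if `M = List`, `⊕ = +`, `zero = 0` and `meas` sums a list. For example, a deterministic step with reward 1, followed by a step with two outcomes of reward 0, has value 1 but measured total reward 2.

## 4 Correctness conditions

Brede and Botta impose three conditions, for all `v : Val`, `mv : M Val` and `mmv : M (M Val)`:

```
measPureSpec :  meas (pure v)   = v
measJoinSpec :  meas (join mmv) = meas (map meas mmv)
measPlusSpec :  if NotEmpty mv,
                then meas (map (v ⊕) mv) = v ⊕ meas mv
```

The first two make `meas` an Eilenberg-Moore algebra. The third lets a fixed reward move across the measure of a non-empty structure.

## 5 Correctness proofs

Throughout this section we assume the laws of Sec. 2.1 and the three conditions of Sec. 4. The assumptions on `⊑` and `optExt` are used only in Sec. 5.3.

### 5.1 Accumulating rewards

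After one decision, the function being measured is no longer `sumR`. It is `λτ ⇒ r (head τ) ⊕ sumR τ`, where `r` gives the reward of that decision. Rather than restoring the old shape, we prove the theorem for a class of functions that is closed under this change. For `k : X t → Val → Val` and trajectories `τ` starting at step `t`, put

```
score k τ = k (head τ) (sumR τ)
```

Think of `k x` as adding the rewards collected on the way to `x`. We need only one property of such functions.

**Definition.** A function `h : Val → Val` is *movable* if

```
meas (map (h ∘ f) m) = h (meas (map f m))
```

for every transition `m = next t x y` and every `f : X (t+1) → Val`.

The identity is movable by definition.

**Lemma 1.** *If `h` is movable and `v : Val`, then `h ∘ (v ⊕)` is movable.*

*Proof.* Let `m` and `f` be as in the definition. By `nextNotEmpty` and `mapPresNotEmpty`, the structure `map f m` is non-empty. Hence

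```
meas (map (h ∘ (v ⊕) ∘ f) m)      ={ h is movable }=
h (meas (map ((v ⊕) ∘ f) m))      ={ mapPresComp }=
h (meas (map (v ⊕) (map f m)))    ={ measPlusSpec }=
h (v ⊕ meas (map f m))            □
```

### 5.2 Correctness of the value function

**Theorem 2.** *Assume the laws of Sec. 2.1 and the conditions of Sec. 4. Let `ps : PolicySeq t n`, and let `k : X t → Val → Val` be such that every `k x` is movable. Then for all `x : X t`,*

```
meas (map (score k) (trj ps x)) = k x (val ps x)
```

*In particular, taking `k x = id` for all `x` gives `valMeasTotalReward`, that is, `val' ps x = val ps x`.*

*Proof.* We use induction on the policy sequence, for all `k` and `x` at once.

**Base case.**

```
meas (map (score k) (pure (Last x)))    ={ pureNatTrans }=
meas (pure (k x zero))                  ={ measPureSpec }=
k x zero
```

**Step case.** For the sequence `p :: ps`, write `y = p x`, `m = next t x y` and `r = reward t x y`. Add the new reward to the accumulator by setting

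```
k' x' = k x ∘ (r x' ⊕)
```

By Lemma 1 every `k' x'` is movable, so the induction hypothesis applies to `k'`. Unfolding the definitions gives

```
score k ((x ** y) ## τ) = k x (r (head τ) ⊕ sumR τ) = score k' τ     (∗)
```

Therefore

```
meas (map (score k) (trj (p :: ps) x))
  ={ definition of trj, bindJoinSpec }=
meas (map (score k) (map ((x ** y) ##) (join (map (trj ps) m))))
  ={ mapPresComp, (∗) }=
meas (map (score k') (join (map (trj ps) m)))
  ={ joinNatTrans, measJoinSpec }=
meas (map meas (map (map (score k')) (map (trj ps) m)))
  ={ mapPresComp, twice }=
meas (map (λx' ⇒ meas (map (score k') (trj ps x'))) m)
  ={ induction hypothesis for k', mapPresEE }=
meas (map (λx' ⇒ k x (r x' ⊕ val ps x')) m)
  ={ k x is movable, definition of val }=
k x (val (p :: ps) x)                                                □
```

### 5.3 Correctness of monadic backward induction

The remaining step is Bellman's usual argument, as in Botta et al. (2017). We include it to keep the paper self-contained.

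**Corollary 3** (`biOptMeasTotalReward`). *Under the assumptions of Theorem 2 and of Sec. 2.2, we have `val' ps x ⊑ val' (bi t n) x` for all `ps : PolicySeq t n` and `x : X t`.*

*Proof.* By Theorem 2 we may replace `val'` with `val`. We use induction on `n`, for all `t`, `ps` and `x`. For `n = 0`, both sides are `zero`.

For a sequence `p :: ps` of length `n+1`, let `qs = bi (t+1) n` and `r = reward t x (p x)`. The induction hypothesis, reflexivity and `plusMonSpec` give `r x' ⊕ val ps x' ⊑ r x' ⊕ val qs x'` for all `x'`. By `measMonSpec` and then `optExtSpec`,

```
val (p :: ps) x  ⊑  val (p :: qs) x  ⊑  val (optExt qs :: qs) x
```

The last term is `val (bi t (n+1)) x`, and transitivity finishes the proof. □

## 6 Discussion

**Comparison with the earlier proof.** The proof of `valMeasTotalReward` in Brede and Botta (2021, Sec. 6 and appendices), whose induction step they credit to an anonymous reviewer, rests on five lemmas.

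- `headTrjLemma` identifies the first state of the generated trajectories. We need no counterpart. The first state is an argument of `k`, and (∗) holds by definition.
- `trjNotEmptyLemma` shows that `trj ps x` is non-empty. We need no counterpart, since we never apply `measPlusSpec` to a structure obtained from `trj`.
- `measSumLemma` combines these two to pull a reward out of the measure of all trajectories. Lemma 1 takes its place and does not involve policies or trajectories.
- `oplusLiftEERight` carries the induction hypothesis under `⊕`. Our induction hypothesis already has the required form.
- `measAlgLemma` moves the measure through `join`. This calculation is common to both proofs. It is written out in the third and fourth equalities of our step case.

The table compares the two complete proofs of `val' = val`, lemmas included. We count from their Idris text, and treat βη-conversion and the unfolding of definitions as free on both sides.

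| | Brede and Botta | Secs. 5.1–5.2 |
|---|---|---|
| Auxiliary lemmas | 5 | 1 |
| Inductions or case analyses on policy sequences | 3 | 1 |
| Distinct assumptions used | 12 | 10 |
| Appeals to assumptions | 21 | 13 |

Apart from `mapPresComp`, each of our ten assumptions is invoked exactly once. The cost is the notion of movable function and a more general statement to induct on.

**Non-emptiness requirement.** Brede and Botta explain that the premise of `measPlusSpec` is there to admit ordinary lists. To accommodate it, they assume that `pure` yields non-empty structures and that `map` and `>>=` preserve non-emptiness. Our proof uses only the law for `map`. Moreover, non-emptiness occurs only in Lemma 1, so it is enough for the equation in `measPlusSpec` to hold for structures of the form `map f (next t x y)`.

**Why a function.** If `⊕` were associative, the rewards collected so far could be combined into one value. In general they cannot, but the functions `(v ⊕)` can always be composed. For instance, discounting `v ⊕ w = v + γw` with `0 < γ < 1` is not associative, and after `j` steps the accumulator has the form `λw ⇒ a + γʲw`. This is the use of continuations as accumulators described by Wand (1980).

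**Related work.** The reading of the three conditions in terms of algebras and homomorphisms is due to Brede and Botta. Movability is the homomorphism property restricted to the transitions of the SDP, and Lemma 1 is an instance of the fact that homomorphisms compose. The calculation with `join` is the standard one behind the monad morphism that an algebra induces into the continuation monad; see, for example, Abadi and Plotkin (2020, Sec. 2.1). Rosas, Hyland and Polani (2026) derive a Bellman recursion from analogues of `measJoinSpec` and `measPlusSpec`. Their theorem is stated for probability kernels and an associative operation on returns, so it does not include the one proved here.

## 7 Conclusion

We have reproved the theorem of Brede and Botta: with non-empty transitions and their three conditions on the measure, the value function of a monadic SDP computes the measured total reward. Given monotonicity and optimal extensions as well, backward induction maximises that reward. Once the collected rewards are part of the induction hypothesis, the first statement follows from a single induction that moves them across one transition at a time.
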